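# On the Noise Floor of Quantized Power-Law Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral analyses of low-precision training usually treat rounding errors as independent noise, which for a step size $s$ predicts a noise floor of variance $s^2/12$. Rounding to nearest, however, is deterministic. We find the floor that it actually creates on a random $m\times n$ matrix whose singular values decay like $k^{-\alpha/2}$. As $s\to0$, the floor has the Marchenko–Pastur shape with variance $\frac{s^2}{2\pi^2}\sum_{\ell>\theta}\ell^{-2}$, where $\theta$ is an explicit multiple of $s(\log n)^{\alpha/2}$ and integer limits $\theta\ge1$ are excluded. The white-noise value is therefore correct up to a sharp threshold, falls there by 61%, and falls again at every later integer. We locate the missing energy in the spectrum and find the growth exponent of the spectral norm of the error. We also obtain the limit law for every fixed finite format, where the variance scale of the floor is $(\log n)^{-\alpha/2}$.

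## 1 Introduction

Embeddings and gradients in language models have rapidly decaying spectra, so their small singular values are the first to be overwritten at low precision. Huang et al. [1] study this effect for a matrix $A$ with $\sigma_k(A)\propto k^{-\alpha/2}$, $\alpha>1$, and the quantizer $Q_s(t)=s\cdot\mathrm{round}(t/s)$. They argue that the error $E=Q_s(A)-A$ creates a noise floor that flattens the spectral tail. Their bound $\|E\|=O(s\sqrt{n\log n})$ treats the entries of $E$ as independent. Recent results on how stochastic rounding lifts small singular values [2, 3] also use independence, which in that setting holds by construction.

For $Q_s$, the error is a function of $A$, and a power-law matrix is close to having low rank. The hypothesis that makes the tail fragile thus also limits the randomness available to bury it. This raises a question: **how much of the rounding error of a power-law matrix really becomes a noise floor?**

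We answer it by expanding the error into the harmonics of a sawtooth wave and assigning an entropy to each harmonic. A harmonic with entropy above $\log n$ behaves like independent noise. One with entropy below $\log n$ has approximately sublinear rank and contributes nothing to the floor.

**Contribution 1:** We prove that the floor follows the Marchenko–Pastur law with variance
$$
B=\frac{s^2}{2\pi^2}\sum_{\ell>\theta}\frac1{\ell^2},\qquad \theta=\frac{s}{2\pi\mu}\Big(\frac{\log n}{\kappa_1}\Big)^{\alpha/2},
$$
away from the jumps of this function. Here $\mu$ is the spectral magnitude and $\kappa_1$ is an explicit entropy integral. For Gaussian embeddings with $\alpha=2$, the first jump is at $s=\pi^3\mu/\log n$.

**Contribution 2:** We show that each harmonic $\ell<\theta$ deposits its energy at ranks $n^{(\ell/\theta)^{2/\alpha}+o(1)}$. We also find the exponent of $\|E\|$. It departs from the independent-noise value at a second, strictly smaller threshold.

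**Contribution 3:** For every fixed finite format, including clipped INT4 and the E2M1 grid of FP4, we identify the limit law of the floor after rescaling by $(\log n)^{\alpha/2}$.

Section 2 fixes the model. Section 3 develops the entropy cutoff and a limit theorem for sampled kernels. Section 4 applies them to quantization, Section 5 evaluates the Gaussian case, and Section 6 concludes. Related work and all proofs are in the appendices.

## 2 Preliminaries and Theoretical Foundations

### 2.1 Asymptotic Notations

Throughout, $n\to\infty$ and $m/n\to c\in(0,\infty)$. Constants $C$ do not depend on $n$, and logarithms are natural. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm.

Convergence of an empirical spectral distribution (ESD) means weak convergence in probability. The Marchenko–Pastur law $\mathrm{MP}_c$ is the limiting ESD of $MM^T$ when $M$ is $m\times n$ with independent $N(0,1/n)$ entries.

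### 2.2 Statistical Structure of the Embedding

**Assumption 2.1.** Let $w_1\ge w_2\ge\dots>0$ satisfy $w_k\sim\mu k^{-\alpha/2}$, with $\mu>0$ and $\alpha>1$. The matrix $A\in\mathbb R^{m\times n}$ has entries
$$
A_{ij}=a(x_i,y_j),\qquad a(x,y)=\sum_{k\ge1}w_k\,x^{(k)}y^{(k)} .
$$
The coordinates $x_i^{(k)}\sim\gamma$ and $y_j^{(k)}\sim\gamma'$ are all independent. The fixed laws $\gamma,\gamma'$ have mean zero, variance one and finite fourth moment.

The law of large numbers and Weyl's inequality give $\sigma_k(A)/\sqrt{mn}\to w_k$ for each $k$. Thus $A$ is a randomly oriented version of the matrix in [1, Section 4]. We continue the power law to all ranks instead of ending it in a plateau, so that any floor is due to the quantizer.

Let $P,P'$ be the laws of $x_1,y_1$. A *kernel* is a function $F\in L^2(P\otimes P')$, viewed also as an integral operator from $L^2(P')$ to $L^2(P)$. Its rank, singular values and norm $\|F\|$ refer to this operator, so $\|F\|_{L^2}^2=\sum_j\sigma_j(F)^2$. We write $F^2$ for the pointwise square and $[F]=(F(x_i,y_j))_{ij}$ for the sampled matrix.

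### 2.3 Tools for Spectral Perturbation Analysis

**Theorem 2.2** (rank and Hoffman–Wielandt inequalities [4, Appendix A]). Suppose $M-M'$ is the sum of a matrix of rank $o(n)$ and a matrix of squared Frobenius norm $o_P(n)$. If the ESD of $MM^T$ converges, then that of $M'M'^T$ has the same limit.

**Theorem 2.3** (Rudelson's inequality in dimension-free form [5, 6]). Let $Z_1,\dots,Z_N$, $N\ge2$, be i.i.d. in a separable Hilbert space, with $|Z_i|\le b$. Put $T=\mathbb E\,Z_1\otimes Z_1$, $\hat T=N^{-1}\sum_iZ_i\otimes Z_i$ and $\varepsilon_N=b\sqrt{\log N/N}$. Then, with an absolute constant $C$,
$$
\mathbb E\|\hat T-T\|\le C\big(\varepsilon_N\|T\|^{1/2}+\varepsilon_N^2\big).
$$

## 3 Entropy of the Fourier Modes of an Embedding

A quantized embedding is a superposition of the modes $K_\omega(x,y)=e^{i\omega a(x,y)}$. The analysis has three steps: (1) computing the entropy of a mode; (2) separating modes of low rank from modes of small norm; and (3) finding the spectrum of a sampled kernel of small norm. The proofs are in Appendix B.

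### 3.1 The Entropy of a Mode

**Definition 3.1.** Let $\lambda_1(\tau)\ge\lambda_2(\tau)\ge\dots$ be the squared singular values of $k_\tau(\xi,\xi')=e^{i\tau\xi\xi'}$ as an operator from $L^2(\gamma')$ to $L^2(\gamma)$. They sum to one. Their Rényi entropies are
$$
h_p(\tau)=\frac{\log\sum_j\lambda_j(\tau)^p}{1-p},\qquad h_1=-\sum_j\lambda_j\log\lambda_j,\qquad h_\infty=-\log\lambda_1 .
$$
Put
$$
\kappa_p=\int_0^\infty h_p(t^{-\alpha/2})\,dt,\qquad H_p(\omega)=\sum_kh_p(\omega w_k).
$$

**Lemma 3.2.** Let $p_0=\max(1/2,1/\alpha)$. On $(p_0,\infty]$, the function $p\mapsto\kappa_p$ is finite, and it is continuous at $p=1$. Moreover $0<\kappa_\infty<\kappa_1$. Each $H_p$ is locally bounded, and
$$
H_p(\omega)\sim\kappa_p(\mu|\omega|)^{2/\alpha}\qquad(|\omega|\to\infty).
$$
Finally, for $p_0<p<\infty$,
$$
\sum_j\sigma_j(K_\omega)^{2p}\le e^{(1-p)H_p(\omega)},\qquad \|K_\omega\|^2=e^{-H_\infty(\omega)}. \tag{1}
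$$

### 3.2 A Sharp Frequency Cutoff

To leading order, $H_1(\omega)$ reaches $\log N$ at the frequency
$$
\Omega(N)=\frac1\mu\Big(\frac{\log N}{\kappa_1}\Big)^{\alpha/2}.
$$

**Lemma 3.3.** For each $\epsilon\in(0,1)$ there is $\delta>0$ such that the following holds for all large $N$. Let $T=\int K_\omega\,d\Lambda(\omega)$, where $\Lambda$ is a complex measure of total variation $|\Lambda|$.

1. If $\Lambda$ is supported on $|\omega|\le(1-\epsilon)\Omega(N)$, then $T$ is within $L^2$ distance $|\Lambda|N^{-\delta}$ of a kernel of rank at most $N^{1-\delta}$.
2. If $\Lambda$ is supported on $|\omega|\ge(1+\epsilon)\Omega(N)$, then $T$ is within the same distance of a kernel of operator norm at most $|\Lambda|N^{-1/2-\delta}$.

### 3.3 Spectra of Sampled Kernels

The next theorem shows that the second alternative can replace independence of the entries.

**Theorem 3.4.** Let $F_n$ be real kernels such that:

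- (a) $\sup|F_n|=o(\sqrt n)$;
- (b) $\|F_n-G_n\|_{L^2}\to0$ for some kernels with $\|G_n\|=o(n^{-1/2})$;
- (c) $\|F_n^2-\mathcal S\|\to0$ for a bounded operator $\mathcal S$.

For $z>\sqrt{(1+c)\|\mathcal S\|}$, the equations
$$
u_*=\frac1{z+\mathcal Sv_*},\qquad v_*=\frac1{z+c\,\mathcal S^*u_*} \tag{2}
$$
have a unique solution $u_*(x),v_*(y)$ with values in $[0,1/z]$. The ESD of $[F_n][F_n]^T/n$ converges to the probability measure $\nu_{\mathcal S}$ determined by
$$
\int\frac{z}{\lambda+z^2}\,d\nu_{\mathcal S}(\lambda)=\int u_*\,dP. \tag{3}
$$
Its mean is $\langle1,\mathcal S1\rangle$. If $\mathcal S$ is the constant kernel $1$, then $\nu_{\mathcal S}=\mathrm{MP}_c$.

For singular values above the floor we use two standard sampling estimates.

**Lemma 3.5.** If $F$ is real and $|F|\le b$, then
$$
\mathbb E\,\Big|\frac{\|[F]\|}{\sqrt{mn}}-\|F\|\Big|\le Cb\sqrt{\frac{\log n}n},\qquad
\mathbb E\sum_{j\le k}\frac{\sigma_j([F])^2}{mn}\le\sum_{j\le k}\sigma_j(F)^2+Cb^2\sqrt{\frac kn}.
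$$

## 4 Quantization Creates a Staircase Noise Floor

Assumption 2.1 holds throughout this section. The proofs are in Appendix C.

### 4.1 Problem Setup

In Sections 4.1–4.3, the step $s=s_n$ is deterministic and tends to zero. Put $\tilde A=Q_s(A)$, $E=\tilde A-A$, and
$$
\theta_n=\frac{s\,\Omega(n)}{2\pi},\qquad \Psi(\theta)=\frac1{2\pi^2}\sum_{\ell\in\mathbb Z,\ \ell>\theta}\frac1{\ell^2}\quad(\theta\ge0).
$$
Note that $\Psi=1/12$ on $[0,1)$. A sequence is *non-critical* if it has a limit in $[0,\infty]$ that is not a positive integer.

Locally, the white-noise model is always correct.

**Lemma 4.1.** Any fixed set of entries of $E/s$ converges in law to independent uniform variables on $[-\frac12,\frac12]$. Also, $\|E\|_F^2=(1+o_P(1))\,mns^2/12$.

In particular, histograms of the error cannot detect the transitions below.

### 4.2 The Law of the Floor

**Theorem 4.2 (Staircase law).** Suppose that $\theta_n$ is non-critical, and put $B_n=s^2\Psi(\theta_n)$. Then the ESD of $EE^T/(nB_n)$ converges to $\mathrm{MP}_c$. The same holds for $\tilde A\tilde A^T/(nB_n)$ if $s^2n^{\alpha-1}\to\infty$.

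The last condition says that the floor lies above the original tail of $A$. By Theorem 4.2, the white-noise model predicts the correct bulk when $\lim\theta_n<1$. When $1<\lim\theta_n<2$, only a fraction $1-6/\pi^2\approx0.392$ of the error energy is in the floor. When $\theta_n\to\infty$, this fraction tends to zero, and
$$
B_n\sim\frac{s\mu}{\pi}\Big(\frac{\kappa_1}{\log n}\Big)^{\alpha/2}.
$$
In that regime one more bit halves the variance of the floor, whereas the white-noise model predicts a factor of four.

### 4.3 The Energy Above the Floor

**Theorem 4.3.** Fix $\beta\in(0,1)$ such that $\beta^{\alpha/2}\theta_n$ is non-critical. Then
$$
\frac1{mn}\sum_{k>n^\beta}\sigma_k(E)^2=(1+o_P(1))\,s^2\,\Psi(\beta^{\alpha/2}\theta_n).
$$
The same holds with $\tilde A$ in place of $E$ if $s^2n^{\beta(\alpha-1)}\to\infty$.

The staircase is therefore present within the spectrum of a single matrix. If $\theta_n\to\theta<\infty$, then for each positive integer $\ell<\theta$, a fraction $6/(\pi\ell)^2$ of the error energy lies at ranks $n^{(\ell/\theta)^{2/\alpha}+o(1)}$.

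**Theorem 4.4.** If $\theta_n\to\theta\in[0,\infty]$, then, in probability,
$$
\frac{\log(\|E\|/s)}{\log n}\longrightarrow\max\Big\{\frac12,\ 1-\frac{\kappa_\infty}{2\kappa_1}\,\theta^{-2/\alpha}\Big\}.
$$

The exponent $1/2$ obtained under independence in [1, Theorem 4.4] is thus correct for rounding to nearest exactly when $\theta\le(\kappa_\infty/\kappa_1)^{\alpha/2}$. Between this threshold and $1$, the error has the bulk of white noise but a polynomially larger norm.

### 4.4 Fixed Formats

Now let $Q$ be a fixed step function with finitely many jumps, of sizes $\Delta_r$ at distinct points $t_r$. Examples are the sign function, clipped INT4 and E2M1, each with a scale independent of $n$. Define
$$
\mathcal S_Q=\frac1{2\pi}\int_{\mathbb R}\Big(\sum_r\Delta_r^2e^{-i\omega t_r}\Big)K_\omega\,d\omega .
$$
The integral converges in operator norm by Lemma 3.2. Informally, its kernel is $\sum_r\Delta_r^2\,\delta(a(x,y)-t_r)$.

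**Theorem 4.5.** The entry $A_{11}$ has a bounded continuous density $\rho$. With $B_n=\frac\mu\pi(\kappa_1/\log n)^{\alpha/2}$, the ESD of $Q(A)Q(A)^T/(nB_n)$ converges to $\nu_{\mathcal S_Q}$. This law has mean $\sum_r\Delta_r^2\rho(t_r)$.

The limit differs from $\delta_0$ whenever $\rho$ is positive at some jump, as it is for Gaussian coordinates. At fixed precision, the variance of the floor therefore vanishes as the matrix grows, at the exact rate $(\log n)^{-\alpha/2}$.

## 5 Explicit Thresholds for Gaussian Embeddings

We evaluate the constants for $\gamma=\gamma'=N(0,1)$. The proofs are in Appendix D.

### 5.1 The Entropy Constants

**Lemma 5.1.** For Gaussian coordinates,
$$
\kappa_1=\int_0^1q^{-1/\alpha}(1-q)^{2/\alpha-2}\log\frac1q\,dq,\qquad
\kappa_\infty=\int_0^1q^{-1/\alpha}(1-q)^{2/\alpha-1}\,dq .
$$
For $\alpha=2$, these equal $\pi^2/2$ and $2$.

For $\alpha=2$ we obtain the following phases.

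| $\theta=\lim s\log n/(\pi^3\mu)$ | Floor variance divided by $s^2/12$ | Exponent of $\lVert E\rVert/s$ |
|---|---|---|
| $[0,4/\pi^2]$ | $1$ | $1/2$ |
| $(4/\pi^2,1)$ | $1$ | $1-2/(\pi^2\theta)$ |
| $(1,2)$ | $\approx0.392$ | $1-2/(\pi^2\theta)$ |
| $(2,3)$ | $\approx0.240$ | $1-2/(\pi^2\theta)$ |
| $(3,4)$ | $\approx0.173$ | $1-2/(\pi^2\theta)$ |

### 5.2 Scaling by the Largest Entry

In [1], the step is $s=\max_{ij}|A_{ij}|/L$, where $L$ is the largest representable integer. This step depends on the data, but the staircase persists.

**Theorem 5.2.** Let the coordinates be Gaussian, $w_k=\mu k^{-\alpha/2}$, and $s=\max_{ij}|A_{ij}|/L_n$. Suppose that
$$
\frac{(\log n)^{1+\alpha/2}}{\pi\kappa_1^{\alpha/2}L_n}\longrightarrow\theta\in(0,\infty)\setminus\mathbb Z .
$$
Then the ESD of $\tilde A\tilde A^T/(ns^2\Psi(\theta))$ converges to $\mathrm{MP}_c$.

The transition to the white-noise floor thus occurs at $(1+\alpha/2)\log_2\log n+O(1)$ bits.

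## 6 Conclusion and Future Work

The noise floor of a rounded power-law matrix consists of the harmonics whose entropy exceeds $\log n$. This principle determines the height and law of the floor and the location of the remaining energy. The spectral norm is governed by the min-entropy $H_\infty$ instead.

We have not determined the bulk law when $\theta_n$ tends to a positive integer. We also do not treat block-wise scales or repeated tokens. Finally, the results are asymptotic in $\log n$ and we report no experiments, so the sharpness of the steps at practical sizes remains to be measured.

## References

[1] J. Huang, W. Fang, Z. Tang, Y. Wang, X. Kang, Y. Zheng, B. Li, X. Chu. On the spectral flattening of quantized embeddings. arXiv:2602.00969.

[2] G. Dexter, C. Boutsikas, L. Ma, I. Ipsen, P. Drineas. Stochastic rounding implicitly regularizes tall-and-thin matrices. arXiv:2403.12278.

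[3] L. Ma, T. Yu, P. Drineas. Stochastic rounding increases small singular values. arXiv:2606.00312.

[4] Z. Bai, J. Silverstein. *Spectral Analysis of Large Dimensional Random Matrices*. Springer, 2010.

[5] M. Rudelson, R. Vershynin. Sampling from large matrices: an approach through geometric functional analysis. *J. ACM*, 2007.

[6] R. Oliveira. Sums of random Hermitian matrices and an inequality by Rudelson. *Electron. Commun. Probab.*, 2010.

[7] W. Bennett. Spectra of quantized signals. *Bell Syst. Tech. J.*, 1948.

[8] A. Sripad, D. Snyder. A necessary and sufficient condition for quantization errors to be uniform and white. *IEEE Trans. ASSP*, 1977.

[9] R. Gray. Quantization noise spectra. *IEEE Trans. Inf. Theory*, 1990.

[10] C. Boutsikas, P. Drineas, I. Ipsen. Small singular values can increase in lower precision. arXiv:2303.03547.

[11] X. Cheng, A. Singer. The spectrum of random inner-product kernel matrices. arXiv:1202.3155.

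[12] J. Pennington, P. Worah. Nonlinear random matrix theory for deep learning. *NeurIPS*, 2017.

[13] Z. Liao, R. Couillet, M. Mahoney. Sparse quantized spectral clustering. *ICLR*, 2021.

[14] Y. Lu, H.-T. Yau. An equivalence principle for the spectrum of random inner-product kernel matrices with polynomial scalings. arXiv:2205.06308.

[15] T. Misiakiewicz. Spectrum of inner-product kernel matrices in the polynomial regime and multiple descent phenomenon in kernel ridge regression. arXiv:2204.10425.

[16] E. Paquette, K. L. Xiao, Y. Zhu. Power-law spectrum of the random feature model. arXiv:2603.14578.

[17] B. Schumacher. Quantum coding. *Phys. Rev. A*, 1995.

[18] W. Hachem, P. Loubaton, J. Najim. Deterministic equivalents for certain functionals of large random matrices. *Ann. Appl. Probab.*, 2007.

[19] J. Shawe-Taylor, C. Williams, N. Cristianini, J. Kandola. On the eigenspectrum of the Gram matrix and the generalization error of kernel-PCA. *IEEE Trans. Inf. Theory*, 2005.

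[20] C. Rasmussen, C. Williams. *Gaussian Processes for Machine Learning*. MIT Press, 2006.

## Appendix A. More Related Works

### A.1 Quantization Noise

The variance $s^2/12$, the sawtooth expansion and local statements such as Lemma 4.1 are classical [7, 8, 9]. That theory concerns finite-dimensional distributions and power spectra of signals.

For matrices, [10] gives perturbative lower bounds on small singular values under a spectral gap. For stochastic rounding, [2, 3] give lower bounds on the smallest singular value, and [3] also bounds the tail energy. Our results concern deterministic rounding of a random matrix and give exact limits. To our knowledge, the staircase and its thresholds are new.

### A.2 Nonlinear Random Matrices

Limit laws for entrywise functions of inner products, including quantizers, are known for isotropic data whose dimension is proportional to $n$ [11, 12, 13] or is a power of $n$ [14, 15]. In the latter regime, low polynomial degrees have low rank and high degrees act as noise. We borrow this kind of decomposition. Under Assumption 2.1, however, the stable rank stays bounded, and the cutoff is in frequency.

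The closest work on power-law data is [16]. It determines the order of the eigenvalues of the population feature covariance for polynomial nonlinearities. For the Heaviside function, it reports numerically a raised tail that comes down as the width grows. Theorem 4.5 gives the rate and the limit law of such a floor for the sampled matrix.

Several ingredients are adapted from elsewhere. Lemma 3.3 is a typical-subspace argument in the spirit of [17]. System (2) is Girko's equation for independent entries with a variance profile (see [18]), and its derivation below uses the usual Schur complement method. The second bound in Lemma 3.5 is a kernel PCA estimate of the type in [19].

## Appendix B. Proofs for the Fourier Modes

**Proof of Lemma 3.2.** Fix an integer $J\ge1$. Clip $\xi\sim\gamma$ to $[-\sqrt J,\sqrt J]$, divide this interval into $J$ equal cells, and let $\hat\xi$ be the midpoint of the resulting cell. The fourth moment bound gives $\mathbb E(\xi-\hat\xi)^2\le C/J$. The kernel $e^{i\tau\hat\xi\xi'}$ has rank at most $J$, so
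$$
\sum_{j>J}\lambda_j(\tau)\le C\tau^2/J .
$$
Taking $J=\lfloor j/2\rfloor$ gives $\lambda_j(\tau)\le C\tau^2j^{-2}$ for $j\ge2$.

Fix $p'\in(p_0,1)$. Rényi entropies are nonincreasing in their order, so
$$
0\le h_p(\tau)\le\frac{\log(1+C|\tau|^{2p'})}{1-p'}\qquad(p\ge p'). \tag{4}
$$
At $\tau=t^{-\alpha/2}$, the right side is integrable in $t$, because $\alpha p'>1$. Hence $\kappa_p$ is finite, and it is continuous at $p=1$ by dominated convergence.

The map $\tau\mapsto k_\tau$ is continuous in $L^2$, so each $\lambda_j$ is continuous. The bound on $\lambda_j$ then makes $h_p$ continuous in $\tau$. For $\omega>0$ and $X=(\mu\omega)^{2/\alpha}$,
$$
H_p(\omega)=X\int_0^\infty h_p\big(\omega w_{\lceil tX\rceil}\big)\,dt .
$$
The argument of $h_p$ is at most $Ct^{-\alpha/2}$, and it tends to $t^{-\alpha/2}$ as $\omega\to\infty$. Thus (4) gives both $H_p(\omega)\le CX$ and $H_p(\omega)\sim\kappa_pX$. Negative $\omega$ follows by complex conjugation.

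If $\lambda_1(\tau)=1$, then $k_\tau$ has rank one. By continuity of the kernel, this forces $\tau(\xi_1-\xi_2)(\xi_1'-\xi_2')\in2\pi\mathbb Z$ for all points $\xi_1,\xi_2$ and $\xi_1',\xi_2'$ of the respective supports. Each support has at least two points, so only countably many $\tau$ qualify. Therefore $\kappa_\infty>0$.

For almost every small $\tau$ we have $1/2<\lambda_1<1$. The nonzero $\lambda_j$ are then not all equal, so $h_1>h_\infty$. Hence $\kappa_1>\kappa_\infty$.

Finally, $K_\omega$ is the $L^2$ limit of the tensor products $\bigotimes_{k\le d}k_{\omega w_k}$. Singular values multiply under tensor products and are continuous in $L^2$. Passing to the limit, with Fatou's lemma for finite $p$, gives (1). ∎

**Proof of Lemma 3.3.** Normalize $|\Lambda|=1$ and write $\lambda_j=\sigma_j(T)^2$. For $p>p_0$ we have $2p>1$, so the triangle inequality for the Schatten $2p$-norm and (1) give
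$$
\sum_j\lambda_j^p\le\sup_{\omega\in\operatorname{supp}\Lambda}e^{(1-p)H_p(\omega)} .
$$

In case 1, choose $p\in(p_0,1)$ with $\kappa_p(1-\epsilon)^{2/\alpha}<\kappa_1$. By Lemma 3.2, there is $\zeta>0$ such that $H_p\le(1-2\zeta)\log N$ on the support for large $N$. Since $r\lambda_r^p\le\sum_j\lambda_j^p$,
$$
\sum_{j>r}\lambda_j\le\lambda_r^{1-p}\sum_j\lambda_j^p\le\big(N^{1-2\zeta}/r\big)^{(1-p)/p}.
$$
Truncate the singular value decomposition at $r=\lceil N^{1-\zeta}\rceil$.

In case 2, choose $p>1$ with $\kappa_p(1+\epsilon)^{2/\alpha}>\kappa_1$. Now $H_p\ge(1+2\zeta)\log N$ on the support, for some $\zeta>0$. Hence
$$
\sum_{j:\ \lambda_j>N^{-1-\zeta}}\lambda_j\le N^{(p-1)(1+\zeta)}\sum_j\lambda_j^p\le N^{-(p-1)\zeta}.
$$
Delete these singular components. In both cases, any sufficiently small $\delta$ works. ∎

**Proof of Theorem 3.4.** As a norm limit of nonnegative kernels, $\mathcal S$ preserves nonnegativity, and so does $\mathcal S^*$. The right side of (2) therefore maps pairs of $[0,1/z]$-valued functions to such pairs. Its Lipschitz constant in $L^2$ is at most $(1+c)\|\mathcal S\|/z^2<1$, which gives existence and uniqueness.

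Fix $z$ and write $F=F_n$, $G=G_n$. Constants may depend on $z$. By (c), $\|F\|_{L^2}^2=\langle1,F^21\rangle=O(1)$.

*Step 1: removing one row and one column.* Write
$$
M=\frac{[F]}{\sqrt n}=\begin{pmatrix}h&r^T\\ q&M_0\end{pmatrix},\qquad
\Gamma=\begin{pmatrix}zI&M\\-M^T&zI\end{pmatrix}^{-1}.
$$
Then $\|\Gamma\|\le1/z$, and the upper left block of $\Gamma$ is $z(z^2+MM^T)^{-1}$. Define $u,v,b,t$ by
$$
\frac1u=z+z\,r^T(z^2+M_0^TM_0)^{-1}r,\qquad \frac1v=z+z\,q^T(z^2+M_0M_0^T)^{-1}q,
$$
$$
b=q^TM_0(z^2+M_0^TM_0)^{-1}r,\qquad t=h-b .
$$
Let $\mathcal F$ be generated by the $x_i,y_j$ with $i,j\ge2$. Given $\mathcal F$, both $r$ and $u$ are functions of $x=x_1$ alone, and both $q$ and $v$ are functions of $y=y_1$ alone. Also $0<u,v\le1/z$.

The Schur complement on the indices $1$ and $m+1$ is $\begin{pmatrix}1/u&t\\-t&1/v\end{pmatrix}$. With $D=uvt^2$, this gives
$$
U:=\Gamma_{11}=\frac u{1+D},\qquad \Gamma_{m+1,m+1}=\frac v{1+D},\qquad W:=\Gamma_{m+1,1}=\frac{uvt}{1+D}.
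$$
Each of these entries is at most $1/z$ in absolute value, so each differs from its numerator by at most $D/z$.

*Step 2: a second moment bound.* Let $M'$ be $M$ without its first column. Block inversion shows that $ut$ is the first coordinate of
$$
z(z^2+M'M'^T)^{-1}\binom hq .
$$
This vector has $m$ exchangeable coordinates, and its expected squared length is $O(1)$. Hence $\mathbb E(ut)^2=O(1/n)$. By symmetry, $\mathbb E(vt)^2=O(1/n)$. Since $D=(ut)(vt)$ and $ub=uh-ut$,
$$
\mathbb ED=O(1/n),\qquad \mathbb E(ub)^2=O(1/n). \tag{5}
$$

*Step 3: the tested equation.* The definition of $\Gamma$ gives $1-zU=\sum_jM_{1j}\Gamma_{m+j,1}$. Multiply by $u_*(x)(u_*(x)-U)$, which is invariant under permutations of the columns. Exchangeability gives
$$
\mathbb E\big[u_*(u_*-U)(1-zU)\big]=n\,\mathbb E\big[u_*(u_*-U)\,hW\big].
$$
Replace $U$ by $u$, and then $W$ by $uvt$. The total error is at most $C(1+\sqrt n\sup|F|)\,\mathbb ED$, which is $o(1)$ by (a) and (5). With $\chi=u_*(u_*-u)$, we obtain
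$$
\mathbb E[\chi(1-zu)]=\mathbb E[\chi uvF(x,y)^2]-\sqrt n\,\mathbb E[\chi uvbF(x,y)]+o(1). \tag{6}
$$

To bound the term containing $b$, write $\chi uvb=\langle f(x),g(y)\rangle$, where
$$
f=\chi u\,M_0(z^2+M_0^TM_0)^{-1}r,\qquad g=vq .
$$
Both vectors have expected squared length $O(1)$. Condition on $\mathcal F$, apply the operator norm bound to each coordinate, and use Cauchy–Schwarz. This gives $|\mathbb E[\chi uvb\,G]|\le C\|G\|$. By (5), we also have
$$
|\mathbb E[\chi uvb\,(F-G)]|\le Cn^{-1/2}\|F-G\|_{L^2}.
$$
Thus (b) makes the term containing $b$ in (6) tend to zero.

Conditioning on $\mathcal F$ and using (c), we get $\mathbb E[\chi uvF^2]=\mathbb E[\chi u\,\mathcal Sv]+o(1)$. Therefore
$$
\mathbb E\big[\chi(1-zu-u\,\mathcal Sv)\big]=o(1). \tag{7}
$$

*Step 4: stability.* Equation (2) implies
$$
u_*(1-zu-u\,\mathcal Sv)=u_*-u+uu_*\,\mathcal S(v_*-v).
$$
Put $d_1^2=\mathbb E(u_*-u)^2$ and $d_2^2=\mathbb E(v_*-v)^2$. Then (7) yields
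$$
d_1^2\le z^{-2}\|\mathcal S\|\,d_1d_2+o(1).
$$
The same argument, started from $1-z\Gamma_{m+1,m+1}=\sum_i\Gamma_{m+1,i}M_{i1}$, yields
$$
d_2^2\le cz^{-2}\|\mathcal S\|\,d_1d_2+o(1).
$$
Adding gives $d_1^2+d_2^2\le d_1d_2+o(1)$, so $d_1,d_2\to0$. Hence $\mathbb E|\Gamma_{11}-u_*(x_1)|\to0$. By exchangeability and the law of large numbers,
$$
\frac zm\operatorname{tr}(z^2+MM^T)^{-1}\to\int u_*\,dP\quad\text{in probability}.
$$

*Step 5: the limit measure.* Every subsequence has a further subsequence along which this convergence holds almost surely for all large rational $z$. Any vague limit of the ESD along it satisfies (3), which determines the measure.

Since $1-zu_*=u_*\mathcal Sv_*$, we have $zu_*\to1$ in $L^2$ as $z\to\infty$, and likewise $zv_*\to1$. The limit measure therefore has mass one, so the convergence is weak. Its mean is
$$
\lim_{z\to\infty}z^2\int(1-zu_*)\,dP=\lim_{z\to\infty}\langle zu_*,\mathcal S(zv_*)\rangle=\langle1,\mathcal S1\rangle .
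$$
If $\mathcal S=1$, then $g=u_*/z$ is a constant satisfying $1/g=z^2+1/(1+cg)$. This is the Marchenko–Pastur equation at $-z^2$. ∎

**Proof of Lemma 3.5.** Replacing $P$ by the empirical measure of $x_1,\dots,x_m$ replaces
$$
T=F^*F=\mathbb E\,F(x,\cdot)\otimes F(x,\cdot)
$$
by its empirical version $\hat T$. For $X,Y\ge0$ we have $|\sqrt X-\sqrt Y|\le\min(\sqrt{|X-Y|},|X-Y|/\sqrt Y)$. Theorem 2.3 therefore gives
$$
\mathbb E\big|\|\hat T\|^{1/2}-\|T\|^{1/2}\big|\le Cb\sqrt{\log m/m}.
$$
The sum of the $k$ largest eigenvalues changes by at most $\sqrt k$ times the Hilbert–Schmidt norm of $\hat T-T$. That norm has expectation at most $b^2/\sqrt m$.

Now condition on the $x_i$ and repeat both estimates for the adjoint kernel, replacing $P'$ by the empirical measure of the $y_j$. The resulting operator has the singular values of $[F]/\sqrt{mn}$. ∎

## Appendix C. Proofs for the Noise Floor

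Lemma 3.2 gives, for some $c_0>0$,
$$
|\mathbb Ee^{i\omega a}|=|\langle1,K_\omega1\rangle|\le\|K_\omega\|\le Ce^{-c_0|\omega|^{2/\alpha}}. \tag{8}
$$
Thus $a$ has a bounded continuous density $\rho$. Moreover,
$$
\eta(s):=\sum_{\ell\ne0}\|K_{2\pi\ell/s}\|\to0\qquad(s\to0),
$$
and the density of $a/s$ modulo one is uniformly within $\eta(s)$ of $1$.

**Proof of Lemma 4.1.** For a nonzero, finitely supported integer array $(\ell_{ij})$,
$$
\mathbb E\exp\Big(\frac{2\pi i}s\sum_{i,j}\ell_{ij}A_{ij}\Big)=\prod_k\varphi(2\pi w_k/s),
$$
where $\varphi$ is the characteristic function of $\sum\ell_{ij}x_i^{(1)}y_j^{(1)}$. This variable has positive variance, so $|\varphi|$ is bounded away from $1$ on some interval $[\tau_0,2\tau_0]$. The number of $k$ with $2\pi w_k/s$ in that interval diverges. The product therefore tends to zero, and Weyl's criterion gives the first claim.

It follows that $\|E\|_F^2/(mns^2)$ has mean $1/12+o(1)$. Its variance is $O(1/n)$, because two entries sharing neither a row nor a column are independent. ∎

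We treat the uniform quantizer with $s\to0$, case (U), together with the fixed format, case (F). Fix $\beta\in(0,1]$ and put $N=n^\beta$ and $\Omega=\Omega(N)$. For an interval $J\subset(0,\infty)$, define
$$
\text{(U)}\qquad e_J(t)=\sum_{\ell:\ 2\pi\ell/s\in J}\frac{(-1)^\ell s}{\pi\ell}\sin\frac{2\pi\ell t}s,\qquad B=s^2\Psi(\vartheta),\quad \vartheta=\frac{s\Omega}{2\pi}=\beta^{\alpha/2}\theta_n;
$$
$$
\text{(F)}\qquad e_J(t)=\sum_r\frac{\Delta_r}\pi\int_J\frac{\sin\omega(t-t_r)}\omega\,d\omega,\qquad B=\frac1{\pi\Omega}.
$$
Outside a countable set, $e_{(0,\infty)}(t)$ equals $Q_s(t)-t$ in case (U), and equals $Q(t)$ minus a constant in case (F). Split it into low and high frequencies:
$$
R_n=B^{-1/2}e_{(0,\Omega]}(a),\qquad F_n=B^{-1/2}e_{(\Omega,\infty)}(a).
$$

**Lemma C.1.** Assume case (F), or case (U) with $\vartheta$ non-critical. Then:

1. $R_n$ is within $o(1)$ in $L^2$ of a kernel of rank $o(N)$. In case (U), so is $R_n+B^{-1/2}a$, provided $s^2N^{\alpha-1}\to\infty$.
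2. $F_n$ is within $o(1)$ in $L^2$ of a kernel of operator norm $o(N^{-1/2})$.
3. $\sup|F_n|^2=O((\log n)^{\alpha/2})$.
4. $\|F_n^2-\mathcal S\|\to0$, where $\mathcal S=1$ in case (U) and $\mathcal S=\mathcal S_Q$ in case (F).

**Proof.** In case (U), note that $B\asymp s^2/(1+\vartheta)$ and $\vartheta=O(\Omega)$.

*Parts 1 and 2.* The density bounds and Parseval's identity give
$$
\|e_J(a)\|_{L^2}^2\le Cs^2\sum_{2\pi\ell/s\in J}\ell^{-2}\quad\text{in (U)},\qquad
\|e_J(a)\|_{L^2}^2\le C\int_J\omega^{-2}\,d\omega\quad\text{in (F)}.
$$
In case (F) we also have $\|e_{(0,1/n)}(a)\|_{L^2}\le C/n$, since $|\sin\xi|\le|\xi|$.

Discard the harmonics $\ell>n$ in case (U), and the frequencies outside $[1/n,n]$ in case (F). This changes $R_n$ and $F_n$ by $o(1)$ in $L^2$.

Next, fix a small $\epsilon>0$ and discard the frequencies in $((1-\epsilon)\Omega,(1+\epsilon)\Omega)$. In case (F), and in case (U) with $\vartheta\to\infty$, the squared $L^2$ change is at most $C\epsilon+o(1)$. If $\vartheta$ has a finite non-critical limit, this band eventually contains no harmonic.

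What remains of each of $R_n$ and $F_n$ has the form $\int K_\omega\,d\Lambda$, with $|\Lambda|=O(\Omega^{1/2}\log n)=n^{o(1)}$. Apply Lemma 3.3, and then let $\epsilon\to0$ sufficiently slowly.

For the additional claim in part 1, observe that $B\ge C^{-1}\min(s^2,\Omega^{-2})$, so $BN^{\alpha-1}\to\infty$. Choose $k=o(N)$ with $k^{1-\alpha}=o(B)$. The first $k$ terms of $a$ have rank $k$, and the remainder has squared $L^2$ norm $O(k^{1-\alpha})=o(B)$.

*Part 3.* The partial sums of $\sum_\ell\sin(\ell\xi)/\ell$ are uniformly bounded, and so is the sine integral. Hence $|e_J|\le Cs$ in case (U) and $|e_J|\le C$ in case (F). In both cases $|F_n|^2\le C\Omega$.

*Part 4, case (U).* Write $F_n^2=g_n(a/s)$. The function $g_n$ is nonnegative and has period one, and its integral over a period is $1$ by Parseval's identity. Its Fourier coefficients therefore satisfy $\hat g_n(0)=1$ and $|\hat g_n(\ell)|\le1$. Since $F_n^2=\sum_\ell\hat g_n(\ell)K_{2\pi\ell/s}$ in $L^2$, we get $\|F_n^2-1\|\le\eta(s)\to0$.

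*Part 4, case (F).* Let $\psi(\xi)=\pi^{-1}\int_1^\infty\omega^{-1}\sin(\omega\xi)\,d\omega$, so that $\int\psi^2=1/\pi$. Then $F_n^2=g_n(a)$, where
$$
g_n(t)=\pi\Omega\Big(\sum_r\Delta_r\,\psi(\Omega(t-t_r))\Big)^2 .
$$
The cross terms tend to zero in $L^1(\mathbb R)$. Indeed, after rescaling, they are products of translates of an $L^2$ function whose separation diverges. The $r$th diagonal term is an approximate identity of mass $\Delta_r^2$ at $t_r$.

Hence $\hat g_n(\omega)=\int g_n(t)e^{-i\omega t}dt$ is uniformly bounded and converges pointwise to $\sum_r\Delta_r^2e^{-i\omega t_r}$. Since $g_n\in L^2(\mathbb R)$ and $\rho$ is bounded, Fourier inversion gives
$$
F_n^2=\frac1{2\pi}\int\hat g_n(\omega)K_\omega\,d\omega
$$
as operators. Dominated convergence with (8) finishes the proof. ∎

**Proof of Theorems 4.2 and 4.5.** Take $\beta=1$. In case (U), almost surely,
$$
B^{-1/2}E=[R_n]+[F_n],\qquad B^{-1/2}\tilde A=[R_n+B^{-1/2}a]+[F_n].
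$$
In case (F), $B^{-1/2}Q(A)$ differs from $[R_n]+[F_n]$ by a matrix of rank at most one.

Sampling does not increase rank, and $\mathbb E\|[H]\|_F^2=mn\|H\|_{L^2}^2$ for any kernel $H$. By Lemma C.1(1) and Theorem 2.2, it is therefore enough to find the limiting ESD of $[F_n][F_n]^T/n$. Parts 2–4 of Lemma C.1 verify the hypotheses of Theorem 3.4, which gives the stated limits.

Finally, Fourier inversion for $\rho$ gives $\langle1,\mathcal S_Q1\rangle=\sum_r\Delta_r^2\rho(t_r)$. ∎

**Proof of Theorem 4.3.** Let $k=\lfloor N\rfloor$ and $Z=[F_n]/\sqrt{mn}$. Write $d_k(M)$ for the Frobenius distance from $M$ to the matrices of rank at most $k$.

By Lemma C.1(1), $E/\sqrt{mnB}-Z$ is the sum of a matrix of rank at most $k$ and a matrix of Frobenius norm $o_P(1)$. Therefore
$$
d_{2k}(Z)-o_P(1)\le d_k\big(E/\sqrt{mnB}\big)\le\|Z\|_F+o_P(1). \tag{9}
$$
The same holds for $\tilde A$ under the stated condition on $s$.

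By parts 3 and 4 of Lemma C.1, $\|Z\|_F^2$ has mean $1+o(1)$ and variance $O(\sup|F_n|^4/n)=o(1)$. If $G_n$ is the approximation from part 2, then
$$
\sum_{j\le2k}\sigma_j(F_n)^2\le4k\|G_n\|^2+2\|F_n-G_n\|_{L^2}^2=o(1).
$$
Since $\beta<1$, Lemma 3.5 and part 3 give $\sum_{j\le2k}\sigma_j(Z)^2=o_P(1)$. Both outer terms of (9) thus tend to one. ∎

**Proof of Theorem 4.4.** Put $\omega=2\pi/s$ and
$$
\Phi=\frac{Q_s(a)-a}s=\sum_{\ell\ge1}\frac{(-1)^\ell}{\pi\ell}\sin(\ell\omega a),\qquad
Y=\kappa_\infty(\mu\omega)^{2/\alpha}=\frac{\kappa_\infty}{\kappa_1}\theta_n^{-2/\alpha}\log n .
$$
Then $Y\to\infty$. Lemma 3.2 gives $\|K_{\ell\omega}\|=\exp(-(\frac12+o(1))\ell^{2/\alpha}Y)$, uniformly in $\ell\ge1$. The terms of $\Phi$ with $\ell\ge2$ therefore have total norm $o(\|K_\omega\|)$.

Clearly $\|\sin(\omega a)\|\le\|K_\omega\|$. For the reverse bound, fix a small $\tau_0>0$. Then $e^{2i\tau_0\xi\xi'}$ is not almost surely constant, so $k_{\tau_0}\notin\mathbb Ck_{-\tau_0}$. For $j=\lceil(\mu\omega/\tau_0)^{2/\alpha}\rceil$, we have $\tau:=\omega w_j\to\tau_0$. Separating coordinate $j$ gives
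$$
2i\sin(\omega a)=k_\tau\otimes K'-k_{-\tau}\otimes\overline{K'},\qquad \|K'\|\ge\|K_\omega\| .
$$
Pairing the second tensor factor with top singular functions of $K'$ produces the operator $\|K'\|k_\tau-\zeta k_{-\tau}$ for some scalar $\zeta$. Hence
$$
2\|\sin(\omega a)\|\ge\|K_\omega\|\operatorname{dist}(k_\tau,\mathbb Ck_{-\tau}).
$$
The distance is taken in operator norm, and it converges to a positive number. It follows that $\|\Phi\|=e^{-(1/2+o(1))Y}$.

Since $|\Phi|\le1/2$, Lemma 3.5 gives
$$
\|E\|/s=\sqrt{mn}\,e^{-(1/2+o(1))Y}+O_P(\sqrt{n\log n}).
$$
Lemma 4.1 gives $\|E\|/s\ge\|E\|_F/(s\sqrt m)=(1+o_P(1))\sqrt{n/12}$. These two estimates prove the theorem. ∎

## Appendix D. Proofs for Gaussian Embeddings

**Proof of Lemma 5.1.** The operator $k_\tau k_\tau^*$ has kernel $e^{-\tau^2(\xi_1-\xi_2)^2/2}$. Under a Gaussian measure, its eigenvalues form a geometric sequence [20, Section 4.3.1]. They sum to one, so $\lambda_j=(1-q)q^{j-1}$. Computing $\sum_j\lambda_j^2$ in two ways gives
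$$
\frac{1-q}{1+q}=\mathbb Ee^{-\tau^2(\xi_1-\xi_2)^2}=(1+4\tau^2)^{-1/2}.
$$
Thus $\tau^2=q/(1-q)^2$, and $\tau=t^{-\alpha/2}$ corresponds to $t=q^{-1/\alpha}(1-q)^{2/\alpha}$.

The entropies increase from zero with $q$, and
$$
\frac{dh_1}{dq}=\frac{\log(1/q)}{(1-q)^2},\qquad \frac{dh_\infty}{dq}=\frac1{1-q}.
$$
Fubini's theorem gives $\kappa_p=\int_0^1t(q)\,\frac{dh_p}{dq}\,dq$, which yields both formulas. For $\alpha=2$, expanding $1/(1-q)$ gives $\kappa_1=\sum_{j\ge0}(j+\frac12)^{-2}=\pi^2/2$, while $\kappa_\infty=\int_0^1q^{-1/2}dq=2$. ∎

**Proof of Theorem 5.2.** *The largest entry.* For $|\lambda|<1/\mu$,
$$
\mathbb Ee^{\lambda a}=\prod_k(1-\lambda^2w_k^2)^{-1/2}<\infty .
$$
A union bound gives $\max|A_{ij}|\le(2+o_P(1))\mu\log n$. For the matching lower bound, choose $i$ and $j$ to maximize $x_i^{(1)}$ and $y_j^{(1)}$. The first term of $A_{ij}$ is then $(2+o_P(1))\mu\log n$. The sum of the other terms is independent of this choice and is $O_P(1)$.

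Hence $s/\bar s\to1$ in probability, where $\bar s=2\mu\log n/L_n$ satisfies $\bar s\,\Omega(n)/(2\pi)\to\theta$.

*Uniformity in the step.* Choose a deterministic interval around $1/\bar s$, of relative length $o(1)$, that contains $1/s$ with probability tending to one. Place in it a grid of mesh at most $(\log n)^{-2}$ with $(\log n)^{O(1)}$ points. Let $\phi(\xi)=\mathrm{round}(\xi)-\xi$ and $\epsilon_n=3\mu/\log n$. For a grid point $t$, put $M_t=\phi(tA)/\sqrt{n\Psi(\theta)}$, and consider two statistics:

- the trace $m^{-1}\operatorname{tr}(z^2+M_tM_t^T)^{-1}$, for a fixed $z>0$;
- the fraction of entries for which $tA_{ij}$ is within $\epsilon_n$ of $\mathbb Z+\frac12$.

Theorem 4.2 applies along every deterministic sequence of grid points. The mean of the first statistic therefore converges to its Marchenko–Pastur value uniformly on the grid. The mean of the second is $O(\epsilon_n)$, by the density bound following (8).

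Resampling one $x_i$ or $y_j$ changes a single row or column, and so changes each statistic by $O(1/n)$. For the trace, this follows from interlacing. By the Efron–Stein inequality, both variances are $O(1/n)$. Chebyshev's inequality and a union bound show that both statistics converge simultaneously at all grid points.

*Comparison.* Let $t$ be the grid point nearest to $1/s$. With probability tending to one, $|tA_{ij}-A_{ij}/s|\le\epsilon_n$ for all $i,j$. The entries of $\phi(tA)-E/s$ are then at most $\epsilon_n$ in absolute value, apart from an $o_P(1)$ fraction that are at most $1$. Thus $\|\phi(tA)-E/s\|_F^2=o_P(n^2)$.

Finally, $1/s=O_P((\log n)^{\alpha/2})$. Truncating $a$ after $\lceil\sqrt n\rceil$ terms therefore writes $A/s$ as a matrix of rank $o(n)$ plus one of squared Frobenius norm $o_P(n^2)$. Theorem 2.2 transfers the limit from $M_t$ to $\tilde A/(s\sqrt{n\Psi(\theta)})$. ∎
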